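# On exact synthesis for unbounded nets with upper-bound invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timed models with unboundedly many concurrent activities are usually Turing-powerful, even before their timing constants become parameters. André, Lime and Ramparison obtained exact synthesis for reachability in parametric timed automata whose only constraints are upper-bound invariants. We study this restriction in unbounded Petri nets. Each token carries its own clocks, and deadlines apply both to tokens and to Presburger sets of markings.

We prove that the relation between the parameter values and the dates at which a run can visit a given finite sequence of Presburger sets is a computable finite union of polyhedra. The numbers of clocks, parameters and tokens are unrestricted. The only condition on valuations is that the deadlines on markings allow a zero delay. In particular, worst-case times of unbounded time Petri nets with intervals $[0,u]$ are computable, possibly infinite, piecewise affine functions of the parameters.

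The proof rests on a new result about ordinary Petri nets: it is decidable whether a relation defined by a positive existential formula over reachability and Presburger constraints has cliques of every finite length. Allowing the guard $x\ge1$ in our model makes reachability undecidable.

## I. Introduction

The designer of a concurrent system often knows how long each activity may take at most, and wants to know how long the whole system may take. When the individual bounds are parameters, this is a synthesis problem.

For parametric timed automata (PTAs), even the existence of a valuation reaching a location is undecidable [AHV93]. L/U-PTAs recover decidability [HRSV02], but not exact synthesis [JLR15]. André, Lime and Ramparison [ALR19] therefore proposed PTAs with no guards and only upper-bound invariants (PTAs$_I^U$). They obtain exact synthesis for reachability, because any path can be followed in zero time. Their model has finitely many locations and clocks, and their synthesis does not constrain the time taken.

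Systems with unbounded buffers or arbitrarily many processes are mainly modeled in two ways.

The first attaches clocks to transitions, as in time Petri nets. Reachability is then undecidable [JLL77]. Positive results bound the net, as for L/U parameters in [TLR09], or bound the part of it that is subject to urgency [AGH16]. Vogler [Vog03] uses upper bounds alone to compare the speed of safe nets.

The second attaches clocks to tokens. Coverability is then undecidable with two clocks per process [ADM04], and with one clock if invariants are allowed [JJM09].

**Contribution.** We extend the restriction of [ALR19] to nets with both kinds of deadlines. For these nets we compute the exact set of parameter valuations and durations with which a run can visit given Presburger sets of markings in order (Theorem 3). Parameters are real-valued and unbounded. We only exclude valuations under which a deadline on markings is violated by a zero delay, which for time Petri nets is the usual requirement that intervals be nonempty. To our knowledge, even the finiteness of the worst-case time of a parameter-free unbounded time Petri net with intervals $[0,u]$ was not known to be decidable.

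The difficulty is that letting time pass requires zero tests. A deadline is renewed when a buffer becomes empty, or when no old token remains. One valuation and one duration call for a bounded number of such tests. Synthesis requires knowing whether tests on several unrelated counters can succeed arbitrarily often.

The closest results do not answer this question. The unboundedness procedures of [HMW10, CHZ18] observe transition labels and cannot see zero tests. Jančar's theorem on weak fairness [Jan90] concerns a single infinite run. The Ramsey quantifiers of [BGLZ24] concern infinite cliques, and only in linear arithmetic. We prove that the existence of arbitrarily long *finite* cliques is decidable for relations definable from Petri net reachability (Theorem 2). This also extends the computation of downward closures in [HMW10] to labels that depend on the marking.

**Outline.** Section II defines the model and the problem. Section III shows that three small extensions of the problem are undecidable. Section IV proves the theorem on cliques, and Section V derives exact synthesis. Section VI treats an example, and Section VII concludes.

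## II. Preliminaries

### A. Parameters and bounds

We fix a finite set of *parameters*. A *valuation* $v$ maps them to nonnegative reals. A *bound* has the form $\triangleleft\,u$, where $\triangleleft\in\{<,\le\}$ and $u$ is an affine function of the parameters with rational coefficients. A *polyhedron* is defined by finitely many strict or non-strict rational linear inequalities. A *Presburger set* is a set definable in $(\mathbb N,+)$.

### B. Nets with upper-bound invariants

**Definition 1.** A *net with upper-bound invariants* (PN$_I^U$) is a tuple $\mathcal N=(L,X,T,I,J)$, where:

- $L$ and $X$ are finite sets of locations and clocks;
- $T$ is a finite set of transitions $(\ell_1,\dots,\ell_r;\ \ell'_1,\dots,\ell'_s;\ \sigma)$, where $\sigma$ maps each $(j,x)\in\{1,\dots,s\}\times X$ to $0$ or to a pair $(i,y)\in\{1,\dots,r\}\times X$;
- $I$ assigns to each location a finite set of constraints $x\triangleleft u$;
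- $J$ is a finite set of *marking invariants* $(\Phi,\triangleleft\,u)$, with $\Phi\subseteq\mathbb N^L$ Presburger.

A *token* has a location and its own value for each clock. The *marking* counts the tokens in each location. Firing a transition removes $r$ tokens located in $\ell_1,\dots,\ell_r$ and creates $s$ tokens in $\ell'_1,\dots,\ell'_s$. Clock $x$ of the $j$-th new token is reset if $\sigma(j,x)=0$. It copies clock $y$ of the $i$-th removed token if $\sigma(j,x)=(i,y)$. The *empty step*, with $r=s=0$, is always available and serves to split a delay in two.

A *run* under $v$ starts with finitely many tokens, all clocks being zero. It is a finite alternation of delays $d_0,d_1,\dots\ge0$ and firings, beginning and ending with a delay. We call the index $g$ of a delay a *slot*, and write $m_g$ for its marking. All clocks grow at rate 1. We require that:

1. every token satisfies the invariant of its location throughout every slot;
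2. $d_i+\dots+d_j\triangleleft v(u)$ whenever $(\Phi,\triangleleft\,u)\in J$, $i\le j$ and $m_i,\dots,m_j\in\Phi$.

A valuation is *admissible* if $0\triangleleft v(u)$ for every marking invariant.

A PTA$_I^U$ is the case of one token and $J=\emptyset$. Several tokens give networks of PTAs$_I^U$ with rendez-vous and process creation. One clock gives timed-arc nets with age invariants and transport arcs. Upper-bound guards can be encoded as in [ALR19]: the token first moves, keeping its clocks, to a copy of its location whose invariant also contains the guard.

**Example 1.** Consider a time Petri net whose intervals are $[0,u_t]$, $[0,u_t)$ or $[0,\infty)$, under the usual strong, single-server, intermediate semantics. Add a token in a new location $\mathit{idle}$, and split each transition $t$ into
$$\mathrm{pre}(t)+\mathit{idle}\to \mathit{busy}_t,\qquad \mathit{busy}_t\to\mathrm{post}(t)+\mathit{idle}.$$
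The marking invariant $(m(\mathit{idle})=0,\ \le0)$ makes firings instantaneous. A finite latest firing time of $t$ is expressed by $(m\ge\mathrm{pre}(t)\wedge m(\mathit{busy}_t)=0,\ \triangleleft\,u_t)$.

### C. Problem

A *query* is a sequence $F=(F_0,\dots,F_k)$ of Presburger sets of markings, with $k\ge1$. A run *follows $F$ with durations* $\theta=(\theta_1,\dots,\theta_k)$ if $m_0\in F_0$ and its slots can be divided into $k$ consecutive nonempty *phases*, joined by empty steps, so that phase $i$ lasts $\theta_i$ and ends in a marking of $F_i$.

> **Duration-synthesis problem**
> INPUT: a PN$_I^U$ $\mathcal N$ and a query $F$.
> PROBLEM: compute the set $\mathrm{Dur}(\mathcal N,F)$ of pairs $(v,\theta)$ such that $v$ is admissible and some run under $v$ follows $F$ with durations $\theta$.

Since $F_0$ may be infinite, one query can cover all sizes of a network.

## III. The power of invariants in nets

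We first show that time can certify an unbounded number of zero tests. The use of urgency for this purpose goes back to [JLL77].

**Theorem 1.** *The following problems are undecidable for parameter-free nets with a given initial marking:*

1. *whether some run of a PN$_I^U$ marks a given location and has a duration equal to the final number of tokens in another given location;*
2. *whether a location can be marked, if the guard $x\ge1$ is allowed;*
3. *whether a location can be marked, if the non-admissible bound $<0$ is allowed in $J$.*

*Proof.* Represent a two-counter machine by one control token and two counter locations. Control states have invariant $x\le0$, and all transitions reset $x$. Increments and decrements are ordinary transitions.

Let $e$ be a branch from $q$ to $q'$ that requires counter $c$ to be zero. It becomes two transitions $q\to z_e+\mathit{count}$ and $z_e\to q'$, where $z_e$ has invariant $x\le1$. Add the marking invariant $(m(z_e)\ge1\wedge m(c)\ge1,\ \le0)$.

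Time passes only during visits to the locations $z_e$. A visit may last up to 1 if the counter is zero, and lasts 0 otherwise. So the machine halts iff some run marks the halting state with duration $m(\mathit{count})$. This proves (1).

For (2), guard each $z_e\to q'$ by $x\ge1$. For (3), replace $\le0$ by $<0$ in the marking invariants. In both cases exactly the correct zero branches can be completed. ∎

## IV. Long cliques in Petri-definable relations

A subset of $\mathbb N^d$ is *Petri-definable* if it is defined, using $\wedge$, $\vee$ and $\exists$, from Presburger formulas and reachability relations of ordinary Petri nets.

Such a set is effectively a finite union of *sections*, that is, projections of the intersection of a reachability relation with a linear set. To see this, put the formula in prenex disjunctive form and give each reachability atom fresh variables. In each disjunct, take the disjoint union of the nets, with an inert place for every other variable. Then split the remaining Presburger condition into linear sets.

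We use the following consequence of the Kosaraju–Lambert–Mayr decomposition, in the form given by Guttenberg, Czerwiński and Lasota. Here $\mathbb N(P)$ denotes the nonnegative integer combinations of a finite set $P$.

**Fact 1** ([GCL25, Definitions V.1 and V.3, Theorem VI.4]). *Given a Petri-definable set $E$, one can compute finitely many linear sets $Y=b+\mathbb N(P)$ whose union contains $E$, each with the following property. If $y\in Y$ and $w=\sum_{p\in P}\lambda_pp$ with all $\lambda_p$ positive integers, then $y+Nw\in E$ for all sufficiently large $N\in\mathbb N$.*

In particular, emptiness of $E$ is decidable.

A *clique* of a binary relation $E$ is a sequence $x_1,\dots,x_n$, possibly with repetitions, such that $(x_i,x_j)\in E$ for all $i<j$. We say that $E$ has *long cliques* if it has cliques of every finite length.

**Example 2.** Take one location with invariant $x\le p$, and one transition that replaces two tokens by a fresh one. Replacing all current tokens at least halves their number, so from $n\ge1$ tokens the longest run lasts $p(\lfloor\log_2n\rfloor+1)$. For $p>0$, durations are therefore unbounded, although the transition can never fire infinitely often. Accordingly, the relation $1\le y\le x/2$ on $\mathbb N$ has long cliques but no infinite clique.

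### A. Cones

We begin with homogeneous linear relations. The witnesses are geometric sequences, as in the nontermination arguments of [LH18].

**Lemma 1.** *Let $C\subseteq\mathbb Q^d\times\mathbb Q^d$ be defined by $m$ constraints, each of the form $\varphi_t(y)\ge\psi_t(x)$ or $\varphi_t(y)>\psi_t(x)$, where $\varphi_t,\psi_t$ are rational linear forms. It is decidable whether $C$ has long cliques.*

*Proof.* If no constraint is strict, zero sequences are cliques. Otherwise, decide in linear arithmetic whether there are a vector $z$ and an index $t_0$ of one of three kinds:

- (a) $\varphi_t(z)\ge\psi_t(z)$ for all $t$, strictly for $t_0$;
- (b) $\varphi_t(z)\ge0$ for all $t$, strictly for $t_0$, and $\psi_t(z)\le0$ whenever $\varphi_t(z)=0$;
- (c) $\psi_t(z)\le0$ for all $t$, strictly for $t_0$, and $\varphi_t(z)\ge0$ whenever $\psi_t(z)=0$.

If so, put $z_i=z$, $z_i=\lambda^iz$ or $z_i=\lambda^{-i}z$ respectively, with $\lambda$ large. Each pair $(z_i,z_j)$ with $i<j$ satisfies all constraints weakly and constraint $t_0$ strictly. Adding a large multiple of this sequence to a clique of the system without $t_0$ gives a clique of $C$. We may therefore delete $t_0$ and start again.

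Suppose now that some constraint is strict and that no such $z$ exists. We show that the cliques of $C$ have bounded length.

*Using the failure of (a).* By Stiemke's lemma, some combination of the forms $\varphi_t-\psi_t$ with all coefficients positive is zero. After rescaling the constraints, we have $\sum_t\varphi_t=\sum_t\psi_t=:r$.

Let $x_0,\dots,x_n$ be a clique. Put $r_i=r(x_i)$, and $s_t(i,j)=\varphi_t(x_j)-\psi_t(x_i)\ge0$ for $i<j$. Then $\sum_ts_t(i,j)=r_j-r_i$, which is positive because some constraint is strict.

Fix $0<i<n$ and put $\varepsilon=r_{i+1}-r_{i-1}$. The number
$$\varphi_t(x_i)-\psi_t(x_i)=s_t(i-1,i)+s_t(i,i+1)-s_t(i-1,i+1)$$
lies in $[-\varepsilon,\varepsilon]$. Together with $s_t(i,j)\ge0$ and $s_t(j,j+1)\ge0$, this gives
$$\varphi_t(x_j-x_i)\ge-\varepsilon\qquad(i<j\le n),\tag{1}$$
$$\psi_t(x_j-x_i)\le\varphi_t(x_{j+1}-x_i)+\varepsilon\qquad(i<j<n).\tag{2}$$

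*Using the failure of (b).* We can number the constraints so that each $\varphi_t$ vanishes on the cone
$$Z_t=\{z:\ \varphi_1(z),\dots,\varphi_m(z)\ge0,\ \ \psi_1(z),\dots,\psi_{t-1}(z)\le0\}.$$
Indeed, suppose the first $t-1$ constraints are chosen. Their forms $\varphi$ vanish on $Z_t$. If each remaining form $\varphi$ were positive somewhere on $Z_t$, the sum of these points would be of kind (b).

By Farkas' lemma, $\varphi_t$ is a nonnegative combination of $-\varphi_1,\dots,-\varphi_m,\psi_1,\dots,\psi_{t-1}$. Induction on $t$, using (1) and (2), yields constants $c_t$ depending only on $C$ such that
$$\varphi_t(x_j-x_i)\le c_t\,\varepsilon\qquad(i<j\le n-t+1).$$
Summing over $t$ gives a constant $c>0$ with $r_{n-m}-r_i\le c\,(r_{i+1}-r_{i-1})$ for $0<i<n-m$.

*Using the failure of (c).* Reverse the clique and replace $(\varphi_t,\psi_t)$ by $(-\psi_t,-\varphi_t)$. This exchanges (b) and (c). After enlarging $c$, we get $r_i-r_m\le c\,(r_{i+1}-r_{i-1})$ for $m<i<n$.

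Let $n>2m+1$ and $\Delta=r_{n-m}-r_m>0$. For $m<i<n-m$ we have shown $\Delta\le2c\,(r_{i+1}-r_{i-1})$. Summing over these $i$ gives $(n-2m-1)\Delta\le4c\Delta$. Hence $n\le4c+2m+1$. ∎

### B. Deciding long cliques

The next proof recurses on dimension, as is common in the geometry of reachability sets [GRE23, GCL25].

**Theorem 2.** *It is decidable whether a Petri-definable relation $E\subseteq\mathbb N^d\times\mathbb N^d$ has long cliques.*

*Proof.* We use induction on the dimension of a given rational affine space $H\supseteq E$, initially $\mathbb Q^{2d}$.

Consider each set $Y=b+\mathbb N(P)$ given by Fact 1. We have $Y\subseteq H$, since $y+Nw\in H$ for all large $N$ implies $y\in H$. Let $V$ be the span of $P$ and $C$ the rational cone generated by $P$. Compute integer linear forms $f_t$, none identically zero on $V$, such that $C=\{y\in V:f_t(y)\ge0\text{ for all }t\}$. Making these inequalities strict defines the relative interior $C^\circ$, which consists of the combinations of $P$ with all coefficients positive. Presburger arithmetic and Lemma 1 tell us which of the following cases holds.

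*Case 1: $Y$ has a clique $x_1,x_2,x_3$, and $C^\circ$ has long cliques.* Then
$$(x_2,x_2)=(x_1,x_2)+(x_2,x_3)-(x_1,x_3)$$
is the sum of $b$ and an integer combination of $P$. Take a clique $w_1,\dots,w_n$ of $C^\circ$, scaled so that each $(w_i,w_j)$ with $i<j$ has positive integer coefficients over $P$. For large $N_0$, all the points $(x_2,x_2)+N_0(w_i,w_j)$ lie in $Y$. By Fact 1, the sequence $(x_2+Nw_i)_{i\le n}$ is a clique of $E$ for large $N$. We answer yes.

*Case 2: $Y$ has no clique of length 3.* Put $n_Y=3$ and $\mathcal H_Y=\emptyset$.

*Case 3: otherwise.* Find $n_Y$ such that $C^\circ$ has no clique of that length. Let $Z$ be the cone of cliques of $C$ of length $n_Y$. There are $i<j$ and $t$ such that $f_t(w_i,w_j)=0$ for all $w\in Z$, for otherwise a sum of elements of $Z$ would be a clique of $C^\circ$.

The cliques of $b+C$ of length $n_Y$ form a closed polyhedron, whose recession cone is $Z$ unless it is empty. So $f_t(x_i,x_j)$ is bounded on it. Linear programming finds $i,j,t$ and the bounds. Let $\mathcal H_Y$ consist of the spaces $\{y\in b+V:f_t(y)=c\}$ for the integers $c$ within these bounds. They have smaller dimension than $H$.

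Suppose that no $Y$ falls in Case 1. Then for each $Y$, every clique of $Y$ of length $n_Y$ has a pair in some space of $\mathcal H_Y$. Let $\mathcal H$ be the union of the families $\mathcal H_Y$.

Color each pair of a clique of $E$ by a space of $\mathcal H$ containing it if there is one, and otherwise by a set $Y$ containing it. A monochromatic clique of color $Y$ is shorter than $n_Y$. By the finite Ramsey theorem, $E$ has long cliques iff $E\cap H'$ does for some $H'\in\mathcal H$. These relations are Petri-definable, so the induction hypothesis applies. ∎

We write the composition of relations from left to right.

**Corollary 1.** *Let $S_0,\dots,S_s$ and $R_1,\dots,R_s$ be Petri-definable relations on $\mathbb N^d$, with each $R_l$ transitive. It is decidable whether $S_0R_1^nS_1\cdots R_s^nS_s$ is nonempty for all $n\ge1$.*

*Proof.* For $s=0$ this is an emptiness test. Otherwise, let $\bar R_l$ be the reflexive closure of $R_l$. Let $E$ relate $(x^1,\dots,x^s)$ to $(y^1,\dots,y^s)$ when:

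- $(x^l,y^l)\in R_l$ for all $l$;
- $(y^l,x^{l+1})\in\bar R_lS_l\bar R_{l+1}$ for $1\le l<s$;
- $x^1$ is in the range of $S_0\bar R_1$, and $y^s$ is in the domain of $\bar R_sS_s$.

This relation is Petri-definable. If the product is nonempty for $n$, let $z^l_0,\dots,z^l_n$ be the points visited in the factor $R_l^n$. By transitivity, the tuples $(z_i^1,\dots,z_i^s)$ form a clique of $E$.

Conversely, take a clique of length $n+1$. Its consecutive pairs give the factors $R_l^n$, and its first and last elements give the links between them. Since $\bar R_lR_l^n\bar R_l\subseteq R_l^n$, the product is nonempty. Theorem 2 concludes. ∎

**Corollary 2.** *Consider a Petri net, Presburger sets $F_0,F_1$ of markings, and a Presburger set $\Lambda_a$ of steps $(m,t,m')$ for each letter $a$ of a finite alphabet. Let $D$ contain $a_1\cdots a_n$ if some firing sequence from $F_0$ to $F_1$ has a subsequence of steps in $\Lambda_{a_1},\dots,\Lambda_{a_n}$. A finite automaton for $D$ is computable.*

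*Proof.* The language $D$ is closed under subwords, hence regular [Hig52]. Every regular language $K$ closed under subwords is effectively a finite union of *products* of atoms $a+\epsilon$ and $B^*$, with $B$ a nonempty set of letters [ACBJ04].

Let $S_a$ be reachability through at least one step of $\Lambda_a$. For $B=\{b_1,\dots,b_r\}$, the relation $S_{b_1}\cdots S_{b_r}$ is transitive. So Corollary 1 decides whether a product, and hence $K$, is included in $D$. Moreover, $D\subseteq K$ iff none of the finitely many minimal words outside $K$ is in $D$. As in [Zet15], enumerate the languages $K$ until both inclusions hold. ∎

## V. Exact synthesis

We fix a PN$_I^U$ $\mathcal N$ and a query $F$.

### A. Normalization

We first ensure that a clock announces the bounds that it will have to meet.

> (★) If a transition copies clock $y$ of a token in $\ell$ to clock $x$ of a token in $\ell'$, and $x\triangleleft u$ belongs to $I(\ell')$, then $y\triangleleft u$ belongs to $I(\ell)$.

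Replace each location $\ell$ by copies $(\ell,S)$ with invariant $S$, where $S\supseteq I(\ell)$ is any set of constraints using the bounds of $I$. Keep all annotated transitions that satisfy (★). Presburger sets are evaluated after forgetting the annotations.

Forgetting annotations maps runs to runs. Conversely, annotate the tokens of a run backwards, giving each one $I(\ell)$ and the constraints that (★) demands when it is consumed. These constraints hold, because a clock never exceeds the value that it later hands on. So $\mathrm{Dur}(\mathcal N,F)$ is unchanged.

Next, partition the admissible valuations into polyhedra according to the sign of each expression $u$. It suffices to treat one such polyhedron $\Gamma$. Locations with a bound violated by $0$ can never hold a token. Delete them and their transitions, and restrict the Presburger sets accordingly.

A *type* is either a bound occurring in $I$ (a *clock type*) or an element of $J$ (a *marking type*). Write $\triangleleft_a\,u_a$ for the bound of type $a$. On $\Gamma$, each type is now either *urgent*, with bound $\le0$, or *positive*, with $v(u_a)>0$. Let $A$ be the set of positive types.

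### B. Timing an execution

An *execution* is an untimed sequence of firings on individually named tokens, divided into phases and meeting $F_0,\dots,F_k$ as in Section II-C.

The *birth* of a clock is $0$ for an initial token, is $g$ if the clock is reset by the firing leading to slot $g$, and is inherited under copying. For a clock type $a$, clock $x$ of a token in $\ell$ is *$a$-watched* if $x\triangleleft_au_a$ belongs to $I(\ell)$. An interval $[i,j]$ of slots is an *$a$-interval* if:

- $a$ is a clock type, and some $a$-watched clock in slot $j$ has birth $i$; or
- $a$ is a marking type with set $\Phi$, and $m_i,\dots,m_j\in\Phi$.

Nonnegative delays turn the execution into a run iff $d_i+\dots+d_j\triangleleft_av(u_a)$ for every type $a$ and every $a$-interval $[i,j]$.

Type $a$ *separates* slots $g\le g'$ if no $a$-interval contains both. We use three properties.

- **(S1)** If $a$ separates $g,g'$, then it separates $h,h'$ whenever $h\le g$ and $g'\le h'$.
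- **(S2)** A marking type with set $\Phi$ separates $g,g'$ iff $m_h\notin\Phi$ for some $h\in[g,g']$.
- **(S3)** A clock type $a$ separates $g,g'$ iff every $a$-watched clock in slot $g'$ has birth greater than $g$.

Only the "if" part of (S3) needs an argument. If an $a$-interval $[i,j]$ contains $g$ and $g'$, trace its clock back from slot $j$ to slot $g'$. By (★), we find an $a$-watched clock with birth $i\le g$.

A slot is *free* if it lies in no interval of an urgent type. By (S2) and (S3) with $g=g'$, this is a Presburger condition on its marking. The urgent constraints say exactly that all other slots have zero delay.

A *window* $\omega$ is a nonempty interval of phases, and $\theta_\omega=\sum_{i\in\omega}\theta_i$. Let $W$ be the set of pairs $(\omega,w)$ with $w\in A^*$. Pairs with the same window are compared by the subword order. This is a well-quasi-order [Hig52].

**Definition 2.** The set $\mathrm{Esc}(\rho)\subseteq W$ of pairs *escaped* by an execution $\rho$ contains $(\omega,a_1\cdots a_n)$ if there are free slots $g_0\le\dots\le g_n$ in the phases of $\omega$ such that each $a_l$ separates $g_{l-1},g_l$.

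A word $w=a_1\cdots a_n$ *covers* a real $D$ under $v$ if $D\le\sum_lv(u_{a_l})$, strictly if some $a_l$ has a strict bound. Let
$$\mathrm{Short}(v,\theta)=\{(\omega,w)\in W:\ w\text{ does not cover }\theta_\omega\}.$$

By (S1), $\mathrm{Esc}(\rho)$ is downward closed. Since the types of $A$ are positive, every word covers $0$, and $\mathrm{Short}(v,\theta)$ is finite and downward closed. The next lemma extends to several bounds the familiar measurement of asynchronous time in rounds [Lyn96].

**Lemma 2.** *Let $v\in\Gamma$ and $\theta\in\mathbb R_{\ge0}^k$. An execution $\rho$ can be turned into a run under $v$ with durations $\theta$ iff $\mathrm{Short}(v,\theta)\subseteq\mathrm{Esc}(\rho)$.*

*Proof.* ($\Rightarrow$) Let $[g,e]$ be an interval of slots whose total delay $D$ is not covered by $a_1\cdots a_n$. We show by induction on $n$ that it contains slots $g_0\le\dots\le g_n$ of positive delay, where $g_0$ is the first such slot and each $a_l$ separates $g_{l-1},g_l$. This suffices, since slots of positive delay are free.

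As $D>0$, the slot $g_0$ exists. If $n\ge1$, let $g_1$ be the first slot of positive delay in $[g_0,e]$ that $a_1$ separates from $g_0$, or $e+1$ if there is none. The slots of positive delay in $[g_0,g_1)$, if any, lie in a single $a_1$-interval. So $a_1$ covers their total delay $D'$. Hence $a_2\cdots a_n$ does not cover $D-D'$. In particular $g_1\le e$, and the induction hypothesis applies to $[g_1,e]$.

($\Leftarrow$) Let $\tau_g$ and $\tau_{g+1}$ be the unknown dates at which slot $g$ begins and ends. Represent a constraint $\tau_j-\tau_i\triangleleft c$ by an edge $i\to j$ with bound $\triangleleft\,c$. The *ordinary* edges are:

- $g+1\to g$ with bound $\le0$, for every slot $g$;
- $g\to g+1$ with bound $\le0$, for every non-free slot $g$;
- $i\to j+1$ with the bound of $a$, for every $a$-interval $[i,j]$ with $a\in A$.

Further edges fix the differences between phase boundaries as prescribed by $\theta$.

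If this system has no solution, some cycle has a total bound violated by $0$. The bound of every ordinary edge is satisfied by $0$, so the cycle uses some of the further edges. Cut it at those edges. The prescribed differences add up to zero around the cycle. Hence some ordinary path, from a boundary $\beta$ to a boundary $\beta'$, has a total bound violated by the prescribed value of $\tau_{\beta'}-\tau_\beta$.

That value must be positive. So $\beta<\beta'$, and the value is $\theta_\omega$ for the window $\omega$ made of the slots $\beta,\dots,\beta'-1$. Let $a_1\cdots a_n$ list the types of the interval edges on the path. This word does not cover $\theta_\omega$. By hypothesis, there are slots $\beta\le g_0\le\dots\le g_n<\beta'$ as in Definition 2.

We claim that whenever the path has used exactly $l$ interval edges, it is at a vertex at most $g_l$. This holds initially, and backward edges preserve it. An edge of the second kind cannot leave $g_l$, which is free. An $a_{l+1}$-interval $[i,j]$ with $i\le g_l$ cannot contain $g_{l+1}$, so $j+1\le g_{l+1}$. The path therefore ends at a vertex at most $g_n<\beta'$, a contradiction. ∎

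### C. Limits of executions

**Definition 3.** A downward closed set $K\subseteq W$ is *approachable* if each finite subset of $K$ is included in $\mathrm{Esc}(\rho)$ for some execution $\rho$.

We represent $K$ by the finitely many minimal elements of its complement. From these we compute a decomposition of $K$ into finitely many products $\{\omega\}\times\alpha_1\cdots\alpha_m$, with atoms $a+\epsilon$ and *stars* $B^*$.

One execution must serve all these products at once, and their witnesses may overlap. We first show that the parts corresponding to stars can be kept apart.

For each product, create *marks* $e_0,\dots,e_m$. Between $e_{l-1}$ and $e_l$, insert a mark $o_l$ if $\alpha_l=a+\epsilon$ with $a$ a marking type, and two marks $f_l,f_l'$ if $\alpha_l$ is a star. Add one start mark, and an end mark for each phase. A *pattern* is a listing of all the marks in which:

- the start mark is first, the end marks are in order, and the last end mark is last;
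- the marks of each product are in order, with each $f'_l$ directly after $f_l$;
- the marks of each product belong to phases of its window, a mark belonging to the phase of the next end mark.

A *$B$-round* is a pair of free slots $g\le g'$ separated by every type in $B$. An *$n$-placement* of a pattern consists of an execution and an assignment of nondecreasing slots to the listed marks, such that:

- **(P1)** each mark lies in its phase, the start mark is at slot $0$, each end mark is at the last slot of its phase, and the marks $e_l$ are at free slots;
- **(P2)** if $\alpha_l=a+\epsilon$ with $a$ a clock type, then $a$ separates $e_{l-1},e_l$;
- **(P3)** if $\alpha_l=a+\epsilon$ with $a$ a marking type with set $\Phi$, then the marking at $o_l$ is outside $\Phi$;
- **(P4)** if $\alpha_l=B^*$, then $n$ consecutive $B$-rounds lead from $f_l$ to $f'_l$.

**Lemma 3.** *$K$ is approachable iff some pattern has an $n$-placement for every $n\ge1$.*

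*Proof.* ($\Leftarrow$) In an $n$-placement, use (S1) to stretch the first and last rounds of each star to $e_{l-1}$ and $e_l$. With (S2) and downward closure, we see that the execution escapes every $(\omega,w)\in K$ with $|w|\le n$.

($\Rightarrow$) Let $s$ be the number of stars. Call the marks other than the $f_l,f'_l$ *single*, and let $c$ be their number. In each product, replace $a+\epsilon$ by $a$, and $\{b_1,\dots,b_r\}^*$ by $(b_1\cdots b_r)^{n(s+c)}$. Some execution escapes all the resulting pairs. Its witnesses and (S2) give slots for the single marks. By (S1), they also give each star $s+c$ consecutive *blocks* $[g,g']$ of $n$ rounds each.

Discard a block if a single mark lies in $[g,g')$. Each single mark discards at most one block per star, so each star keeps at least $s$ blocks. Each remaining block lies within one phase.

Among the first remaining blocks of the stars, choose one that ends earliest. Assign it to its star, set that star aside, and discard the first remaining block of every other star. All blocks still available begin no earlier than the chosen one ends. Repeating this gives every star a block, at whose ends we put $f_l$ and $f'_l$.

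View a single mark at slot $h$ as a block $[h,h]$. Of any two blocks, one now ends no later than the other begins. Sort them by first slot and then by last slot. Break ties consistently with each product, putting the start mark first and end marks last. This gives a pattern with an $n$-placement.

There are finitely many patterns, so one of them occurs for infinitely many $n$. Merging rounds shows that it has an $n$-placement for every $n\ge1$. ∎

**Lemma 4.** *Approachability is decidable.*

*Proof.* By Lemma 3, it suffices to treat one pattern. Number its marks $0,\dots,M$, and write $h_0\le\dots\le h_M$ for their slots in a placement.

Give a clock the *color* $c$ if $c$ is least such that its birth is at most $h_c$. Its birth is then at most $h_i$ iff its color is at most $i$. We also use an auxiliary color $*$. A *colored marking* counts tokens by location and by the colors of their clocks, so it is a vector of fixed dimension.

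Let $\mu_c$ be the colored marking at slot $h_c$. Membership in the sets $F_i$, freeness and (P3) are Presburger conditions on individual vectors $\mu_c$. So is (P2), by (S3). We add the condition that $\mu_0$ uses only color $0$. Call all these the *local conditions*.

For a color $c$, let $\mathcal N_c$ be the ordinary Petri net on colored markings in which copied clocks keep their color and reset clocks receive color $c$.

Suppose that marks $c-1$ and $c$ are the pair $f_l,f_l'$ of a star $B^*$. For free colored markings $\mu,\mu'$ without color $*$, let $(\mu,\mu')\in R_c$ if $\mathcal N_*$ has a firing sequence from $\mu$ to some $\nu$ such that:

1. for each marking type in $B$, the sequence visits a marking outside its set $\Phi$, endpoints included;
2. for each clock type $a\in B$, all $a$-watched clocks in $\nu$ have color $*$;
3. $\mu'$ results from $\nu$ by renaming $*$ to $c$.

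By (S2) and (S3), $R_c$ describes exactly the $B$-rounds in which reset clocks receive color $c$. It is Petri-definable, since condition 1 involves at most $|B|$ intermediate markings, in one of finitely many orders.

It is also transitive. Concatenate two witnesses without renaming $*$ in between. This is possible because colors never prevent a firing. The final marking differs from that of the second witness only in having $*$ for some occurrences of $c$, so conditions 1–3 still hold.

We claim that an $n$-placement exists iff there are $\mu_0,\dots,\mu_M$ satisfying the local conditions such that, for every $c\ge1$:

- $(\mu_{c-1},\mu_c)\in R_c^n$, if marks $c-1,c$ are the pair of a star;
- $\mu_c$ is reachable from $\mu_{c-1}$ in $\mathcal N_c$, otherwise.

A placement gives such vectors by coloring. Conversely, concatenate the witnessing firing sequences, choosing at each firing any tokens with the required locations and colors. Insert an empty step after each end mark but the last. The colors then record births as defined above, and we obtain an $n$-placement.

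Composing the local conditions and reachability relations between successive stars gives an instance of Corollary 1. ∎

### D. Duration-synthesis

The algorithm enumerates candidates and checks them, following the scheme of Valk and Jantzen [VJ85].

**Theorem 3.** *For every PN$_I^U$ $\mathcal N$ and query $F$, the set $\mathrm{Dur}(\mathcal N,F)$ of admissible valuations and durations is a finite union of polyhedra, and such a union can be computed.*

*Proof.* We work within $\Gamma$. For a downward closed $K\subseteq W$, let
$$\Pi(K)=\{(v,\theta)\in\Gamma\times\mathbb R_{\ge0}^k:\ \mathrm{Short}(v,\theta)\subseteq K\}.$$
Since $\mathrm{Short}(v,\theta)$ is downward closed, the inclusion says that $w$ covers $\theta_\omega$ for each minimal $(\omega,w)$ outside $K$. So $\Pi(K)$ is a computable polyhedron.

Call a finite family $\mathcal K$ of downward closed sets *complete* if its members are approachable and every $\mathrm{Esc}(\rho)$ is included in one of them.

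*A complete family solves the problem.* The finite set $\mathrm{Short}(v,\theta)$ is included in some $\mathrm{Esc}(\rho)$ iff it is included in some $K\in\mathcal K$. By Lemma 2, the part of $\mathrm{Dur}(\mathcal N,F)$ over $\Gamma$ is $\bigcup_{K\in\mathcal K}\Pi(K)$.

*Completeness is decidable.* Lemma 4 checks the first condition. The second fails iff we can choose a minimal element outside each $K\in\mathcal K$ so that one execution escapes all the chosen elements. There are finitely many choices. For each, we ask whether the downward closure of the chosen elements, a finite set, is approachable.

*A complete family exists.* Order the finite subsets of $W$ by inclusion of their downward closures. By Higman's lemma, this is a well-quasi-order. Let $\mathcal D$ be the collection of finite sets included in some $\mathrm{Esc}(\rho)$. It is downward closed, hence a finite union of directed downward closed collections $\mathcal D_1,\dots,\mathcal D_r$.

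Let $K_i$ be the union of the members of $\mathcal D_i$. It is downward closed. By directedness, each of its finite subsets belongs to $\mathcal D_i$, so it is approachable. If some $\mathrm{Esc}(\rho)$ were included in no $K_i$, choosing an element of each $\mathrm{Esc}(\rho)\setminus K_i$ would give a member of $\mathcal D$ lying in no $\mathcal D_i$. Thus $\{K_1,\dots,K_r\}$ is complete.

The algorithm enumerates finite families until it finds a complete one. ∎

**Corollary 3.** *On admissible valuations, the worst-case duration*
$$\sup\{\theta_i:(v,\theta)\in\mathrm{Dur}(\mathcal N,F)\}$$
*of each phase $i$ is a computable piecewise affine function of $v$. It has finitely many polyhedral pieces, on some of which it may be $\pm\infty$. This holds in particular for unbounded time Petri nets whose intervals all contain $0$, and for networks of arbitrarily many PTAs$_I^U$.*

*Proof.* Apply quantifier elimination in linear real arithmetic to the output of Theorem 3. The two classes are encoded in Section II-B. ∎

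In the same way, we can impose arbitrary linear constraints on $(v,\theta)$, including lower bounds and equalities, and synthesize the valuations that meet them.

## VI. Proof of concept: A streaming protocol

We illustrate the result on a variant of the streaming example of [ALR19], in which neither the channel nor the buffer is bounded.

**Description.** A server token starts in location $\mathit{send}$, with invariant $x\le p_s\wedge y\le p_e$. It can emit a packet, which keeps $x$, resets $y$ and creates a fresh token in $\mathit{transit}$. It can also close the session and disappear. Location $\mathit{transit}$ has invariant $x\le p_t$. A packet moves from there to $\mathit{buffer}$, and disappears when played. The marking invariant $(m(\mathit{buffer})\ge1,\ \le p_b)$ limits how long the client may have a backlog. We ask at which dates $\theta$ the marking can still be nonempty.

**Result.** The answer is
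$$(p_e>0\ \wedge\ 0\le\theta\le p_s+p_t+p_b)\ \ \vee\ \ (p_e=0\ \wedge\ 0\le\theta\le p_t+p_b).$$

This can be checked by hand. No packet is emitted after date $p_s$, or received after $p_s+p_t$, and the last backlog lasts at most $p_b$. If $p_e>0$, the bound is attained by emitting often enough until date $p_s$ and playing every packet but the last at once. If $p_e=0$, no time passes before the session closes.

An execution with $n$ emissions satisfies $\theta\le(n+1)p_e+p_t+p_b$. Since $p_e$ can be arbitrarily small, no finite set of executions yields the first polyhedron. Approachable sets account for limits of this kind.

## VII. Conclusion

Upper-bound invariants allow exact synthesis of parameters and durations, over admissible valuations, in nets with unboundedly many tokens, several clocks per token and urgency. Synthesis reduces to finding long cliques in Petri-definable relations, which we proved decidable. Decidability is lost if we allow the guard $x\ge1$, compare durations with token counts, or drop admissibility.

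**Future work.** We have no upper bound on the complexity of synthesis. The problem contains Petri net reachability and is therefore Ackermann-hard [CO21, Ler21]. Our queries concern finite runs, and we have not treated properties of time-divergent runs. When the worst-case time is unbounded, it would also be useful to compute how fast it grows with the number of processes.
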